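# Random Delay Multiplies the Price of Decentralization in Crowded Multi-Player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-player multi-armed bandits (MP-MAB), players who sense collisions can use them to communicate, and the cost is usually treated as an additive overhead. We show that this fails under random feedback delay. Consider $M$ players with IDs, $K$ arms with $M<K\le 2M$, and i.i.d. time-stamped delays. For every delay distribution, we determine up to logarithmic factors the worst-case regret over instances with gap at least $\Delta$, both with and without a coordinator. Decentralization can cost a factor of order $\sqrt{K/(K-M)}$, and never more, up to logarithms. For uniform delays on a growing interval, a factor $(K/(K-M))^{1/4}/\sqrt{\log K}$ persists with $K$ and $\Delta$ fixed and the horizon far beyond the largest delay. Our lower bound allows shared randomness and knowledge of the delay distribution. Our algorithm needs neither and makes no tail assumption.

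## 1 Introduction

In MP-MAB, $M$ players repeatedly choose among $K$ arms, and players who choose the same arm earn nothing. A centralized learner controls all players and sees all their feedback. Decentralized players see only their own, but they can exchange bits through deliberate collisions. With immediate feedback, this recovers the centralized asymptotic regret [Boursier and Perchet, 2019; Proutiere and Wang, 2019].

Fan et al. [2025] study the case where rewards and collision indicators arrive after a sub-Gaussian delay. Their algorithm DDSE uses pre-assigned IDs and lets one leader explore for everyone. The delay terms in its regret and in their centralized lower bound differ by a factor of about $K/(K-M)$. This factor is large when the system is crowded, that is, when few arms are spare. They also propose replacing the tail assumption by delay quantiles.

We ask how far these guarantees can be improved. The tail assumption can be removed, but the centralized benchmark cannot be reached. The obstacle is that a player learns from the others only by receiving a report of a collision. When few reports arrive early, reaching one player quickly takes many collisions.

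### 1.1 Contribution

Write $r=K-M\le M$ and $\kappa=M/r$. For a delay distribution function $F$, let

$$\tau(z)=\min\{t\ge 1:\ tF(t)\ge z\},\qquad \min\emptyset=\infty .$$

This is roughly the time a player needs to receive $z$ reports. At a constant gap, we show that the optimal worst-case regret is about $r\tau(1)$ with a coordinator and $r\tau(\sqrt\kappa)$ without one.

| Delay | Centralized | Decentralized |
|---|---|---|
| Any $F$ | $r\,\tau(1)$ | $r\,\tau(\sqrt\kappa)$ |
| Constant $d\ge1$ | $rd$ | $rd+\sqrt{Mr}$ |
| Uniform on $\{1,\dots,D\}$ | $r\sqrt D$ | $r\sqrt D\,\kappa^{1/4}$ |
| $F(t)=\min\{1,(t/D)^\alpha\}$ | $rD^{\alpha/(1+\alpha)}$ | $rD^{\alpha/(1+\alpha)}\kappa^{1/(2+2\alpha)}$ |
| Zero with probability $\theta$, otherwise lost | $r/\theta$ | $r\sqrt\kappa/\theta$ |

*Table 1: Optimal worst-case regret for gap at least $1/16$, up to powers of $\log(KT)$. Here $M<K\le2M$, $T\ge\tau(\sqrt\kappa)$ and $D\ge\sqrt\kappa$.*

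Theorem 1, our main result, gives the lower bound for every $F$, horizon and gap bound $\Delta\le1/16$, with no logarithmic loss. Theorem 2 matches it up to logarithms with an algorithm that does not know $F$. Theorem 3 shows that, even for bounded delays, the separation cannot be absorbed into an additive term of the form $f(K)\,\mathrm{polylog}\,T$.

These results concern the worst case over instances at a finite horizon. They do not change the asymptotic coefficient of $\log T$ for a fixed instance and a fixed delay distribution.

## 2 Related Work

Boursier and Perchet [2019] introduce communication through collisions. Proutiere and Wang [2019] attain the centralized asymptotic constant with a single exploring leader. Earlier lower bounds with an extra factor $M$ apply only to algorithms that ignore collision information, and the survey of Boursier and Perchet [2024] uses the centralized bound as the benchmark for this model. Fan et al. [2025], the closest work, do the same under delay. Their lower bound holds for a delay distribution of their choosing, whereas ours holds for each distribution.

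For one player, Lancewicki et al. [2021] prove quantile bounds and use lost feedback as a hard case. We borrow both viewpoints. Wang et al. [2020] show that distributed bandits without collisions need $\Omega(M)$ communication to benefit from cooperation. Here most players may never receive a message.

Our lower bound uses the Hellinger inequality of Jayram [2009], as applied to distributed estimation by Braverman et al. [2016]. It also uses the fact that a rule which changes its decision between two instances must be undecided somewhere between them. That idea appears in Liu and Sellke [2022] for players who cannot communicate, and in Impagliazzo et al. [2022] for reproducible algorithms. Lemma 2 is a many-arm version of it.

## 3 Preliminaries

Throughout, $M<K\le2M$ and $\Lambda=\lceil\log_2(KT)\rceil$. Arm $k$ has independent rewards in $[0,1]$ with mean $\mu_k$. In each round $s\le T$, every player pulls an arm. She earns its reward if she is alone on it, and zero otherwise. At the end of round $s+d_s^j$, player $j$ receives the stamp $s$, her earned reward and her collision indicator.

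**Assumption 1.** The delays $d_s^j\in\{0,1,\dots,\infty\}$ are i.i.d. with distribution function $F$ and independent of everything else.

Players know $M$, $K$, $T$, the round number and their own IDs in $[M]$. The regret is $T\sum_{k\le M}\mu_{(k)}$ minus the expected total reward, where $\mu_{(k)}$ is the $k$-th largest mean. The *gap* is $\mu_{(M)}-\mu_{(M+1)}$.

Fix $\Delta\in[0,1/16]$. Let $\mathcal R_{\rm cen}$ and $\mathcal R_{\rm dec}$ be the smallest worst-case regrets, over instances with gap at least $\Delta$, of centralized and decentralized algorithms. Define

$$z_{\rm cen}(\epsilon)=\epsilon^{-2},\qquad z_{\rm dec}(\epsilon)=\epsilon^{-2}+\sqrt\kappa\,\epsilon^{-3/2},$$

$$\Psi_\bullet=\sup_{\Delta\le\epsilon\le1/16,\ \epsilon>0}\ r\epsilon\,\min\{T,\ \tau(z_\bullet(\epsilon))\},\qquad\bullet\in\{{\rm cen},{\rm dec}\}.$$

Let $d(\theta)=\min\{t:F(t)\ge\theta\}$. Since $F$ is nondecreasing and at most one,

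$$z\le\tau(z)\le d(\theta)+\lceil z/\theta\rceil,\qquad \tau(\lambda z)\le\lceil\lambda\rceil\,\tau(z).\tag{1}$$

The letters $c$, $C$ and $C_i$ denote positive absolute constants.

## 4 Algorithm

Our algorithm, SSE (Scouted Successive Elimination), replaces the single explorer of DDSE by a committee that grows with the required accuracy. Phase $\ell\ge1$ has accuracy $\epsilon_\ell=2^{-\ell}$.

For $\ell\ge0$, let $B_\ell$ be the largest power of two not exceeding $\max\{1,\sqrt{\kappa\epsilon_\ell}\}$. Split the players into consecutive *level-$\ell$ blocks* of size $B_\ell$, the last possibly shorter. Level-0 blocks are called *groups*.

The first player of a level-$\ell$ block is a *scout*, players $1,\dots,r$ are *clerks*, and player 1 is the *leader*. The scouts and clerks form the committee of phase $\ell$. It has at most $4\sqrt{Mr/\epsilon_\ell}$ members.

### 4.1 Exploration Phase

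The state consists of:

- a set $S$ of $M$ arms, and a bijection $A:[M]\to S$ of *seats* with $A(j)=j$ whenever $j\in S$;
- a list $v_1,\dots,v_r$ of the other arms, of which the first $b$ are *challengers* and the rest are *rejected*;
- distinct arms $s_1,\dots,s_b\in S$, of which the first $a$ are *hosts*.

A player with $A(j)\ne j$ is *displaced*. Initially $S=[M]$, $a=b=r$, $s_i=i$ and $v_i=M+i$.

Each player knows the seats in her group. The player seated on $s_i$, its *holder*, knows $i$, $v_i$ and, if it exists, $s_{i+a}$. Clerk $i$ knows $v_i$, the holder of $s_i$ and the $i$-th displaced player. Clerks, holders and displaced players know the current $\ell,a,b$.

Time follows a public schedule. Epoch $u=1,2,4,\dots$ consists of sessions $(u,1),\dots,(u,\Lambda)$. Each session has a scan stage, a probe stage and $O(\Lambda^2)$ communication stages. Every stage lasts $2u$ rounds. Players stay on their seats except as described below.

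**Scan.** In session $(u,\ell)$, the players of each level-$\ell$ block rotate through the seats of that block.

**Probe.** This stage is used only if $\ell$ is the current phase. Rounds cycle through $q=0,\dots,\lceil b/a\rceil-1$. For each $i\le a$ with $i+qa\le b$, the holder of $s_{i+qa}$ pulls $v_{i+qa}$, and for $0\le p<q$ the holder of $s_{i+pa}$ pulls $s_{i+(p+1)a}$. This replaces host $s_i$ by a challenger without any collision.

Scouts estimate the arms of their blocks, and holders estimate their challengers. They use the pulls from the first $u$ rounds of the stage whose delay is at most $u$, and round to multiples of $\epsilon_\ell/2$.

Put

$$Z_\ell=C_3\Lambda^3\,(r/a)\,z_{\rm dec}(\epsilon_\ell).$$

After the probe stage of the current phase, the leader *launches* an update if at least $2Z_\ell$ of her pulls in rounds $1,\dots,u$ of the game had delay at most $u$.

**Update.** The new $S$ consists of the $M$ unrejected arms with the largest estimates, with ties broken by index. Let $\hat\mu_*$ be the smallest estimate in $S$. Arms with estimate below $\hat\mu_*-2\epsilon_\ell$ are rejected, and the remaining $b$ arms outside $S$ are the challengers. Set

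$$a=\min\big\{b,\ |\{k\in S:\hat\mu_k\le\hat\mu_*+6\epsilon_\ell\}|\big\}.$$

Let $s_1,\dots,s_b$ be the $b$ lowest arms of $S$, with the $a$ lowest listed first. Phase $\ell+1$ starts when the session ends. If $b=0$, there is no further phase and only the scans continue.

### 4.2 Communication Phase

Consider a session of the current phase with $u\ge Z_\ell$. A *word* has $w=O(\Lambda)$ bits and includes the current $a$. Each word is assigned one of $B_0+1$ *slots*. Within a stage, words with the same slot must have distinct senders and distinct addressees.

The *lane* of a word is the first binary position where the IDs of sender and addressee differ, together with the sender's bit there. Thus nobody both sends and receives in one lane. A *frame* has one round for each combination of slot, lane, bit position and bit value, so its length is $J=O(B_0\Lambda^2)$.

A communication stage opens with $\rho=\lceil C_2\Lambda u/Z_\ell\rceil$ frames. We take $C_2$ large, and then $C_3$ large enough that $\rho J\le u$. During these frames each player $j$ uses arm $j$, except that a sender pulls her addressee's arm in the rounds matching the bits of her word. The addressee decodes from the stamps of the collisions reported by the end of the stage. A player who is not displaced needs no notice in order to listen.

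A launched update has three parts, run on a fixed timetable.

**Part 1: Select.** The leader wakes the committee along a public binary tree. Clerk $i\le b$ collects the estimate of $v_i$ from the holder of $s_i$ and releases her from probing. Rejected arms get estimate $-\infty$. Each arm now has one record, and each member keeps at most $B_0+1$ records.

Sums and prefix sums on the tree count and number the records with a given property. Each such operation takes $O(\Lambda)$ stages and $O(1)$ words per member. Binary search finds an order statistic with $O(\Lambda)$ counts. In this way the committee computes the update and numbers four lists: $(s_i)$, $(v_i)$, the arms $(x_i)$ of $[M]\setminus S$, and the arms $(y_i)$ of $S\setminus[M]$.

**Part 2: Assign.** The $i$-th entry of each list is sent to clerk $i$, using one stage per list. The new seats are $A(x_i)=y_i$. Clerk $i$ obtains $s_{i+a}$ from clerk $i+a$. If $s_i=y_{i'}$, then $i$ is attached to the entry $y_{i'}$, and clerk $i'$ tells clerk $i$ that the holder is $x_{i'}$. In three more stages, the clerks instruct the previously displaced players, the newly displaced players and the new holders.

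**Part 3: Notify.** Each previously or newly displaced player sends her new seat to her group. The slot is the sum of the two players' positions modulo $B_0$. This takes at most $2rB_0\le2\sqrt{Mr}$ words.

In total, an update uses $O(\Lambda\sqrt{Mr/\epsilon_\ell})$ words.

## 5 Theoretical Analysis

All results assume $M<K\le2M$ and Assumption 1.

### 5.1 Decentralized Lower Bound

**Theorem 1.** *For every $F$, $T$ and $\Delta\in[0,1/16]$,*

$$\mathcal R_{\rm dec}\ge c\,\Psi_{\rm dec}\qquad\text{and}\qquad\mathcal R_{\rm cen}\ge c\,\Psi_{\rm cen}.$$

*This holds for Bernoulli rewards, even if the players know $F$ and $\Delta$ and share a random seed.*

The proof is in Appendix A. For intuition, take a constant gap and suppose that $L$ players must find the bad arms by time $t$. Each can inspect about $tF(t)$ arms, so $L\,tF(t)\gtrsim M$. Reaching these players costs $L/F(t)$ collisions. This is within the waiting cost $rt$ only if $tF(t)\gtrsim\sqrt\kappa$.

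The difficulty is to exclude algorithms in which every player watches an arm and speaks only if it looks bad. We show that such algorithms have large regret on other instances, where many good arms look slightly bad.

### 5.2 Regret of SSE

**Theorem 2.** *Without knowing $F$ or $\Delta$, SSE has regret at most $C\Lambda^7\Psi_{\rm dec}$ on every instance with gap at least $\Delta$. Its centralized version has regret at most $C\Lambda^7\Psi_{\rm cen}$.*

The proof is in Appendix B. We next state the bound in the quantile form proposed by Fan et al. [2025].

**Corollary 1.** *Let $\Delta>0$. For every $\theta\in(0,1]$, the regret of SSE is at most $C\Lambda^7$ times*

$$r\,d(\theta)+\frac{r}{\theta\Delta}+\frac1\theta\sqrt{\frac{Mr}{\Delta}}.\tag{2}$$

*Conversely, suppose the delay equals $d$ with probability $\theta$ and exceeds $T$ otherwise, with $T\ge\max\{d,z_{\rm dec}(\Delta)/\theta\}$. Then $\mathcal R_{\rm dec}$ is at least $c$ times (2). Finally, $\mathcal R_{\rm dec}\le C\Lambda^7\sqrt\kappa\,\mathcal R_{\rm cen}$ for every $F$.*

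*Proof.* The first claim follows from Theorem 2 and (1). For the second, take $\epsilon=1/16$ and $\epsilon=\Delta$ in Theorem 1. For the third, combine both theorems with (1) and $z_{\rm dec}\le(1+\sqrt\kappa)z_{\rm cen}$. ∎

The last term of (2) has no centralized counterpart. At constant gaps, the first term has coefficient $r$, where the bound for DDSE has a delay term of order $M\,\mathbb E[d]$. However, our bound has more logarithms and uses only the smallest gap, so it does not dominate theirs in every regime.

### 5.3 Constant versus Random Delay

Let $\Delta=1/16$ and suppose first that the delay is a constant $d$. The players can rotate over all arms for $d+O(K\Lambda)$ rounds, after which each knows the optimal set with high probability. With Theorem 1, this gives

$$\mathcal R_{\rm dec}\le C\,\mathcal R_{\rm cen}+O(K^2\Lambda).$$

No inequality of this kind holds for random delays.

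**Theorem 3.** *Fix $M$, $K$ and $\alpha>0$. Let $\Delta=1/16$, $F(t)=\min\{1,(t/D)^\alpha\}$ and $T=D^2$. Then $\mathcal R_{\rm cen}\ge c\,rD^{\alpha/(1+\alpha)}$ and*

$$\liminf_{D\to\infty}\frac{\mathcal R_{\rm dec}}{\mathcal R_{\rm cen}}\ \ge\ c_\alpha\left(\frac{\sqrt\kappa}{\log K}\right)^{1/(1+\alpha)},$$

*where $c_\alpha>0$ depends only on $\alpha$.*

The proof is in Appendix C. Taking $K=M+1$ large shows that no absolute constant $C$ and function $f$ satisfy $\mathcal R_{\rm dec}\le C\mathcal R_{\rm cen}+f(K)\,\mathrm{polylog}\,T$. These delays are bounded, so they meet the sub-Gaussian assumption of Fan et al. [2025].

## 6 Conclusion

For $M<K\le2M$, we determined the worst-case regret of MP-MAB under every i.i.d. delay distribution, up to logarithms. The price of decentralization ranges from none to $\sqrt{K/(K-M)}$ and depends on how much feedback arrives early. Reducing the logarithmic factors and finding an instance-by-instance characterization remain open.

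## A Proof of Theorem 1

### A.1 Setup

Fix $t\le T$ and a positive $\epsilon\in[\Delta,1/16]$. Put $n=\max\{1,tF(t)\}$ and $\theta=n/t$.

Consider the game in which each pull is *heard* independently with probability $\theta$. The feedback of a heard pull arrives at once, and all other feedback is lost. A player can simulate the first $t$ rounds of the delayed game: she keeps each heard report with probability $F(t)/\theta$ and holds it for a time drawn from $F$ conditioned on being at most $t$. Regret is nondecreasing in the horizon, so it suffices to study $t$ rounds of this game.

Let $R(\mu)$ be the regret on the Bernoulli instance $\mu$, and let $R$ be its supremum over instances with gap at least $\epsilon$.

Until the end of Section A.4 there is no shared seed. Let $\omega_j$ consist of player $j$'s private seed, her table of rewards, and the coins deciding which of her pulls are heard. The $\omega_j$ are independent. Extend each player's strategy arbitrarily to all feedback histories. We use two auxiliary runs:

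- The *solo run* of $j$ is her run with everyone else removed. It depends only on $\omega_j$.
- The run $O^{-j}$ is the run of the others with $j$ removed. It depends only on $\omega_{-j}$.

Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. For means in $[1/4,3/4]$ we have $\mathrm{kl}(p,q)\le\frac{16}3(p-q)^2$. Hence, for such means, any procedure that draws at most $N$ samples in expectation under $\nu$ satisfies

$$\sum_kH^2(P_\nu,P_{\nu-\eta e_k})\le\sum_k\mathrm{KL}(P_\nu\,\|\,P_{\nu-\eta e_k})\le\tfrac{16}3\eta^2N.\tag{3}$$

### A.2 Low regret forces predictable solo runs

For $\mu\in[1/4,3/4]^K$, let $\mu^\circ$ be $\mu$ with arms $M+1,\dots,K$ set to zero. Its gap is at least $1/4$.

Let $\sigma_j^\mu(s)$ be a most likely arm in round $s$ of $j$'s solo run under $\mu$. A *deviation* is a round in which the solo run differs from $\sigma_j^\mu$. Let $\mathrm{dev}_j$ be the number of deviations, and put

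$$W_j(\mu)=\mathbb E_\mu\min\{1,\theta\,\mathrm{dev}_j\}.$$

The coin of a round is independent of the action in that round. Treating the first $\lfloor1/\theta\rfloor$ deviations separately gives

$$\mathbb P_\mu(\text{some deviation of }j\text{ is heard})\le\mathbb P(\mathrm{dev}_j>1/\theta)+\theta\,\mathbb E\min\{\mathrm{dev}_j,1/\theta\}\le2W_j(\mu).\tag{4}$$

**Lemma 1.** *For every $\mu\in[1/4,3/4]^K$, we have $\sum_jW_j(\mu)\le124\,\theta R(\mu^\circ)$.*

*Proof.* Run the actual game and $O^{-j}$ on $\mu^\circ$, coupled with the solo runs under $\mu$ by zeroing table entries. Call a pull *lost* if it collides or uses an arm above $M$. Let $\Gamma$ be the expected number of lost pulls. In each round, the number of lost pulls equals the number of arms in $[M]$ not pulled by exactly one player. Hence $\Gamma\le4R(\mu^\circ)$.

Let $\mathcal E_j$ be the event that a lost pull of $j$ is heard, or that $j$ at some time shares an arm with exactly one other player, whose pull is heard. Then $\sum_j\mathbb P(\mathcal E_j)\le2\theta\Gamma$. Outside $\mathcal E_j$, induction on rounds shows that $j$ follows her solo run and the others follow $O^{-j}$.

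Call $\omega_j$ *good* if $\mathbb P(\mathcal E_j\mid\omega_j)\le1/2$. Call $\omega_{-j}$ *good* if $\mathbb P(\mathcal E_j\mid\omega_{-j})\le1/4$. By Markov's inequality, except with probability $7\,\mathbb P(\mathcal E_j)$, both are good and $\mathcal E_j$ fails. In that case each deviation is either a lost pull or a pull of an arm $x\in[M]\setminus\{\sigma_j^\mu(s)\}$ that $O^{-j}$ leaves empty in that round $s$.

To count the second kind, define

$$u_j(s,x)=\mathbb P(\omega_j\text{ is good and the solo run pulls }x\text{ in round }s),$$
$$v_j(s,x)=\mathbb P(\omega_{-j}\text{ is good and }O^{-j}\text{ leaves }x\text{ empty in round }s).$$

Let $N_{s,x}$ be the actual number of players on $x$ in round $s$. Goodness of $\omega_j$ gives $\sum_ju_j(s,x)\le2\,\mathbb EN_{s,x}$.

If $x\ne\sigma_j^\mu(s)$, the solo run pulls $x$ with probability at most $1/2$. So, given a good $\omega_{-j}$, with probability at least $1/4$ the event $\mathcal E_j$ fails and $j$ avoids $x$. Therefore $v_j(s,x)\le4\,\mathbb P(N_{s,x}=0)$.

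By independence of $\omega_j$ and $\omega_{-j}$, the expected number of deviations of the second kind, summed over $j$, is at most

$$8\sum_{s,\,x\le M}\mathbb P(N_{s,x}=0)\,\mathbb EN_{s,x}\le8\sum_{s,\,x\le M}\Big(\mathbb P(N_{s,x}=0)+\mathbb E[N_{s,x};N_{s,x}\ge2]\Big)\le16\Gamma.$$

Thus $\sum_jW_j(\mu)\le14\theta\Gamma+\theta\Gamma+16\theta\Gamma=31\theta\Gamma$. ∎

### A.3 A sensitive procedure is often undecided

The distribution $\pi$ in the next lemma does not depend on the procedure. This is what lets Theorem 1 allow a shared seed.

**Lemma 2.** *Let $\nu\in[3/8,1/2]^K$, $0<\eta\le1/8$ and $m=1+16N\eta^2$. There is a distribution $\pi$ on $[-1,1]^K$, depending only on $K$ and $m$, with the following property.*

*Suppose a randomized procedure adaptively draws at most $N$ Bernoulli samples and outputs $Y$. Let $Q$ be an event, determined by its seed and samples, on which both $Y$ and the sequence of sampled arms are constant. Put $f(\mu)=\mathbb P_\mu(Q^c)$ and $f_*=\min\{f,1-f\}$, and let $Y_\mu$ be the law of $Y$ under $\mu$. Then*

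$$\sum_kH^2(Y_\nu,Y_{\nu-\eta e_k})\le Cm\Big(f(\nu)+\mathbb E_{\xi\sim\pi}f_*(\nu+\eta\xi)\Big).$$

*Proof.* By (3), we may assume $f(\nu)<1/2$. For $i\ge0$, let $I_i$ contain each arm independently with probability $1-e^{-2^i/m}$. Let $\varsigma$ be an independent uniform sign vector. Products of vectors are coordinatewise.

*Step 1: many sensitive arms make $Q^c$ likely under a sparse perturbation.* Let $L_k^\pm$ be the likelihood ratio of $\nu\pm\eta e_k$ to $\nu$ on the observed samples. Put

$$\gamma_k=\mathbb E_\nu\big[\mathbf 1_{Q^c}\big(\sqrt{L_k^-}-1\big)^2\big].$$

Cauchy–Schwarz gives $(f(\nu-\eta e_k)-f(\nu))^2\le4\gamma_k$. Merge all outcomes in $Q$ into one. Since $\mathbb P_\nu(Q)>1/2$, data processing gives

$$H^2(Y_\nu,Y_{\nu-\eta e_k})\le\gamma_k+2\big(f(\nu-\eta e_k)-f(\nu)\big)^2\le9\gamma_k.$$

Each sample of arm $k$ multiplies $L_k^\pm$ by $1\pm\eta h$ for some $|h|\le4$. Hence $\delta_k=1-\sqrt{L_k^+L_k^-}$ lies in $[0,1]$, and $\sum_k\delta_k\le m$.

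Put $g_k=\frac12\big(\sqrt{L_k^+}-\sqrt{L_k^-}\big)^2$ and $q=1-e^{-1/m}\in[\frac1{2m},\frac1m]$. The mixture of the instances $\nu+\eta\varsigma\mathbf 1_{I_0}$ has likelihood ratio

$$\bar L=\prod_k(1-q\delta_k+qg_k)\ge\prod_k(1-q)^{\delta_k}(1+qg_k)\ge e^{-1}\Big(1+q\sum_kg_k\Big).$$

The number $\sqrt{1-\delta_k}$ lies between $\sqrt{L_k^-}$ and $\sqrt{L_k^+}$, so $(\sqrt{L_k^-}-1)^2\le4g_k+2\delta_k$. Summing over $k$,

$$\sum_k\big(\sqrt{L_k^-}-1\big)^2\le\frac4q\Big(1+q\sum_kg_k\Big)\le8em\bar L.$$

Integrating over $Q^c$ yields

$$\sum_kH^2(Y_\nu,Y_{\nu-\eta e_k})\le72em\ \mathbb Ef(\nu+\eta\varsigma\mathbf 1_{I_0}).\tag{5}$$

*Step 2: replacing $f$ by $f_*$.* Fix $\varsigma$. For $x\in[0,1]^K$, let $\psi(x)=f(\nu+\eta\varsigma x)$ and $\psi_*=\min\{\psi,1-\psi\}$.

On $Q$ the sampled arms form a fixed sequence, with $n_k$ copies of arm $k$. So $\mathbb P_\mu(Q)$ is the probability of a fixed event in a nonadaptive experiment. By Pinsker's inequality, $\psi$ is 1-Lipschitz for the seminorm $\|x\|^2=16\eta^2\sum_kn_kx_k^2$.

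Consequently, if $\psi$ takes the value $1/2$ on a segment of length at most $\lambda$, where $\lambda\ge1$, then the average of $\psi_*$ on that segment is at least $1/(8\lambda)$.

Let $I,I'$ be independent copies of $I_i$, so that $I\cup I'$ has the law of $I_{i+1}$. Put $\lambda_i=4\cdot2^{i/2}$. Since $\mathbb E\|\mathbf 1_I\|^2\le2^i$, we have $\mathbb P(\|\mathbf 1_I\|>\lambda_i)\le1/16$.

Let $\pi_i$ be the law of a uniform point on one of the segments $[0,\mathbf 1_I]$ and $[\mathbf 1_I,\mathbf 1_{I\cup I'}]$, chosen by a fair coin. Put $\beta_i=\mathbb E_{\pi_i}\psi_*$ and $p_i=\mathbb P(\psi(\mathbf 1_I)\ge1/2)$. Since $\psi(0)<1/2$, the first segment gives

$$p_i\le\tfrac1{16}+16\lambda_i\beta_i.$$

The second segment has length at most $\|\mathbf 1_{I'}\|$, which is independent of $I$. Hence

$$\mathbb P\big(\psi(\mathbf 1_I)\ge\tfrac12>\psi(\mathbf 1_{I\cup I'})\big)\le\tfrac{p_i}{16}+16\lambda_i\beta_i,$$

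and the same holds with $I$ and $I'$ exchanged. Combining these bounds,

$$p_{i+1}\ge2p_i-p_i^2-2\big(\tfrac{p_i}{16}+16\lambda_i\beta_i\big)\ge\tfrac74p_i-48\lambda_i\beta_i.$$

Because every $p_i\le1$, iteration gives

$$p_0\le C\sum_{i\ge0}(4\sqrt2/7)^i\beta_i,$$

and $4\sqrt2/7<1$. Also $\mathbb E\psi(\mathbf 1_{I_0})\le\mathbb E\psi_*(\mathbf 1_{I_0})+p_0$.

Let $\pi$ be the law of $\varsigma x$, where $x$ is chosen as follows. With probability $1/2$, take $x=\mathbf 1_{I_0}$. Otherwise draw $i$ with probability proportional to $(4\sqrt2/7)^i$ and then draw $x\sim\pi_i$. Averaging over $\varsigma$ and substituting in (5) proves the lemma. ∎

### A.4 The information carried by collisions

For each player and round, draw an independent uniform ordering of the other players. The *witness* of a heard pull is the first player in that ordering who pulled the same arm, if there is one.

The transcript $\Pi$ consists of all hearing coins, all orderings, and the arm and witness of every heard pull. It also contains the shared seed, if there is one. It contains no rewards.

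**Lemma 3.** *If $\nu\in[3/8,1/2]^K$ has gap at least $\epsilon$, then*

$$\sum_{k\le M}H^2(\Pi_\nu,\Pi_{\nu-2\epsilon e_k})\le\frac M{64}+C(1+n\epsilon^2)\,\theta R.$$

*Proof.* Put $\eta=2\epsilon$. For $J\subseteq[M]$, let $P_{k,J}$ be the law of $\Pi$ when the players in $J$ have tables drawn from $\nu-\eta e_k$ and the others have tables drawn from $\nu$.

A transcript specifies every collision bit that a player hears. Given these bits, whether her actions agree with the recorded arms and witnesses depends only on her own seed and table. By induction on rounds, the records occur exactly when all players agree with them. Thus the probability of each transcript is a product over $j$ of factors that depend on $J$ only through $\mathbf 1\{j\in J\}$.

For any family with this product form, the inequality of Jayram [2009], stated as Lemma 2 in Braverman et al. [2016], gives

$$H^2(P_{k,\emptyset},P_{k,[M]})\le C_0\sum_jH^2(P_{k,\emptyset},P_{k,\{j\}}).\tag{6}$$

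Fix $j$. Let $\mathcal G$ consist of all coins and orderings and the other players' seeds and tables, drawn under $\nu$. Revealing $\mathcal G$ can only increase the Hellinger distances for $j$ in (6). Given $\mathcal G$, the transcript is the output of a procedure that draws at most $N_j$ samples, where $N_j\sim\mathrm{Bin}(t,\theta)$ counts the heard pulls of $j$. We now define an event to which Lemma 2 applies.

Call a pair $(s,x)$ *monitored* if, in $O^{-j}$, some player has a heard pull of $x$ in round $s$ and her ordering puts $j$ before all other players on $x$. If $h\ge1$ players are on $x$, this has conditional probability at most $h\cdot\theta/h$. So each pair is monitored with probability at most $\theta$, and the monitored set is independent of $\omega_j$.

Call a sequence of arms $p(1),\dots,p(t)$ *quiet* if:

1. in every round where $j$'s pull is heard, $p(s)=\sigma_j^\nu(s)$ and this arm is empty in $O^{-j}$;
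2. no pair $(s,p(s))$ is monitored.

Let $Q_j$ be the event that, in the actual run, $j$ hears no collision, is never a witness, and pulls $\sigma_j^\nu(s)$ in all her heard rounds.

Up to and including the first round that violates $Q_j$, player $j$ follows her solo run and the others follow $O^{-j}$. Indeed, before that round, anyone who hears a collision with $j$ has another witness. Hence $Q_j$ holds exactly when the solo run is quiet. On $Q_j$, the transcript and the arms sampled by $j$ are determined by $\mathcal G$.

Let $f_j(\mu)=\mathbb P(Q_j^c\mid\mathcal G)$ when $j$'s table is drawn from $\mu$. We bound the two quantities in Lemma 2.

First take $\mu=\nu$. Each collided pull costs at least $1/4$, and each heard collided pull has one hearer and one witness. A player who is neither can violate $Q_j$ only through a heard deviation of her solo run. By (4) and Lemma 1,

$$\sum_j\mathbb Ef_j(\nu)\le8\theta R(\nu)+248\,\theta R(\nu^\circ).\tag{7}$$

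Next take any $\mu\in[1/4,3/4]^K$. Whether $\sigma_j^\mu$ is quiet is determined by $\mathcal G$. The solo run under $\mu$ has the same status unless some deviation is heard, or one of the two round–arm pairs involved in a deviation is monitored. Each of these two events has probability at most $2W_j(\mu)$. Therefore

$$\sum_j\mathbb E\min\{f_j(\mu),1-f_j(\mu)\}\le4\sum_jW_j(\mu)\le496\,\theta R(\mu^\circ).\tag{8}$$

When $N_j\le C_1n$, apply Lemma 2 with $N=C_1n$. Otherwise apply (3), noting that $\frac{16}3\eta^2\le1$. For $C_1\ge4$ and $n\ge1$,

$$\mathbb E[N_j;N_j>C_1n]\le e^{-C_1n/2}\,\mathbb Ee^{N_j}\le e^{2-C_1/2}.$$

Choose $C_1$ so that this is at most $1/(64C_0)$. Then (6)–(8) bound the sum in the lemma by

$$\frac M{64}+C(1+n\epsilon^2)\,\theta\Big(R(\nu)+R(\nu^\circ)+\mathbb E_{\xi\sim\pi}R\big((\nu+\eta\xi)^\circ\big)\Big).$$

With a shared seed, apply this bound for each value of the seed and average. This is valid because the squared Hellinger distances and the regrets are averages over the seed, while $\pi$ does not depend on it. All instances in the bound have gap at least $\epsilon$, so each averaged regret is at most $R$. ∎

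### A.5 The hard instances

Let $r'=\lceil r/2\rceil$. For $U\subseteq[M]$, define $\nu^U$ to have mean:

- $1/2-2\epsilon$ on $U$ and on arms $M+1,\dots,M+r-r'$;
- $1/2-\epsilon$ on arm $K$;
- $1/2$ on all other arms.

The gap is $\epsilon$ both when $|U|=r'-1$ and when $|U|=r'$.

Choose $V\subseteq[M]$ uniformly with $|V|=r'-1$. Then choose $k$ uniformly from $[M]\setminus V$, which has at least $M/2$ elements. Arm $k$ is optimal in $\nu^V$ and suboptimal in $\nu^{V\cup\{k\}}=\nu^V-2\epsilon e_k$. Let $G_k$ count the rounds in which exactly one player pulls $k$.

The regret of a round is at least $\epsilon$ times the number of optimal arms not pulled by exactly one player. That number is at least the number of suboptimal arms pulled by exactly one player.

Suppose $R\le r\epsilon t/16$. Averaging over $(V,k)$ gives

$$\mathbb E_{\nu^V}[t-G_k]\le\frac{2R}{\epsilon M}\le\frac t8,\qquad\mathbb E_{\nu^{V\cup\{k\}}}[G_k]\le\frac R{\epsilon r'}\le\frac t8.\tag{9}$$

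**Centralized bound.** By (9), the total variation distance between the two laws of the whole history is at least $3/4$ on average. Pinsker's inequality and (3), with $N=Mn$, give $9/16\le\frac{64}3n\epsilon^2$. So $n\epsilon^2>1/40$.

Now take $t_0=\min\{T,\tau(\epsilon^{-2})-1\}$ and $t=\lceil t_0/100\rceil$. Then $n\epsilon^2\le\frac1{100}+\frac1{256}<\frac1{40}$, so the supposition fails. Hence

$$R\ge c\,r\epsilon\min\{T,\tau(\epsilon^{-2})\}\tag{10}$$

for centralized algorithms, and therefore for decentralized ones too.

**Decentralized bound.** Let $\tilde G_k$ count the heard pulls of $k$ that have no witness. It is a function of $\Pi$ with mean $\theta\,\mathbb EG_k$. It is a sum of $t$ indicators, each of conditional probability at most $\theta$, so its second moment is at most $n^2+n\le2n^2$.

By Cauchy–Schwarz, its means under the two instances differ by at most $\sqrt8\,nH$, where $H$ is the Hellinger distance between the transcripts. By (9), they differ by at least $3n/4$ on average. Thus $\mathbb EH^2\ge9/128$, and

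$$\mathbb E_V\sum_{k\in[M]\setminus V}H^2\big(\Pi_{\nu^V},\Pi_{\nu^V-2\epsilon e_k}\big)\ge\frac M{32}.$$

Comparing with Lemma 3, we conclude that for every $t\le T$,

$$R\ge c\min\Big\{r\epsilon t,\ \frac{Mt}{n(1+n\epsilon^2)}\Big\}.\tag{11}$$

Let $z=\sqrt\kappa\,\epsilon^{-3/2}$. If $z\ge\epsilon^{-2}$, take $t=\min\{T,\tau(z)-1\}$. Then $n\le z$, so $n(1+n\epsilon^2)\le2\kappa/\epsilon$, and (11) gives

$$R\ge c\,r\epsilon\min\{T,\tau(z)\}.$$

If $z<\epsilon^{-2}$, use (10) instead. Since $\tau(z_{\rm dec}(\epsilon))\le2\tau(\max\{z,\epsilon^{-2}\})$ by (1), taking the supremum over $\epsilon$ proves Theorem 1. ∎

## B Proof of Theorem 2

**Good event.** We claim that, with probability at least $1-1/(KT)$, the following hold in all sessions of the current phases.

1. The leader launches only if $uF(u)\ge Z_\ell$, and always launches if $uF(u)\ge4Z_\ell$.
2. If $uF(u)\ge Z_\ell$, all estimates are accurate to $\epsilon_\ell$.
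3. If $uF(u)\ge Z_\ell$, all words are decoded.

For the first item, the leader's count is $\mathrm{Bin}(u,F(u))$. Apply Chernoff's bound for all possible $u,\ell,a$.

For the other two, consider the first failure. We have $B_\ell\le\epsilon_\ell^2z_{\rm dec}(\epsilon_\ell)$ and $\lceil b/a\rceil\le2r/a$. So each estimate uses a binomial number of samples with mean at least $C_3\Lambda^3/(4\epsilon_\ell^2)$, and the Chernoff and Hoeffding bounds apply. A transmitted bit is missed with probability at most $(1-F(u))^\rho\le e^{-C_2\Lambda}$.

There are polynomially many such events in $KT$, which proves the claim. Failure adds at most $1\le16\Psi_{\rm dec}$ to the regret. Assume the good event from now on.

**Effect of an update.** Fix an optimal set $S^*$ and write $\mu_*=\mu_{(M)}$ and $\epsilon=\epsilon_\ell$. If no arm of $S^*$ has been rejected, then $|\hat\mu_*-\mu_*|\le\epsilon$, so none is rejected now. After the update:

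- every unrejected arm has mean at least $\mu_*-4\epsilon$;
- every challenger has mean at most $\mu_*+2\epsilon$;
- every host has mean at most $\mu_*+8\epsilon$.

The arms of $S^*\setminus S$ are challengers, and the arms of $S\setminus S^*$ have estimates at most $\hat\mu_*+2\epsilon$. Thus $|S\setminus S^*|\le a$. Playing $S$ costs at most $6a\epsilon$ per round, and replacing hosts by challengers adds at most $12a\epsilon$.

Let $a_\ell$ be the value of $a$ during phase $\ell$. Outside the frames, a round of phase $\ell$ therefore costs at most $36a_\ell\epsilon_\ell$. This also holds for $\ell=1$, because any $M$ distinct arms cost at most $r$.

If $4\epsilon_\ell<\Delta$, the update gives $b=0$. Whenever $b=0$, there is no further regret. So only phases with $\epsilon_\ell\ge\Delta/8$ occur. Phase $\Lambda$ is never completed, since $Z_\Lambda>T$.

**Length of a phase.** An arm with estimate above $\hat\mu_*+6\epsilon_\ell$ has mean above $\mu_*+4\epsilon_\ell$. Its next estimate therefore exceeds the next $\hat\mu_*$ by more than $3\epsilon_\ell=6\epsilon_{\ell+1}$. Since $b$ never increases either, $a_\ell$ is nonincreasing and $Z_\ell$ is increasing.

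By induction, phase $\ell$ ends no later than the first epoch with $u\ge\tau(4Z_\ell)$, unless the horizon is reached earlier. By (1), that epoch has

$$u=u_\ell\le C\Lambda^3(r/a_\ell)\,\tau(z_{\rm dec}(\epsilon_\ell)),$$

and it ends by round $C\Lambda^3u_\ell$.

**Cost of communication.** Using arms $1,\dots,M$ during the frames costs at most $r\rho J$ per stage. Each word costs at most $2w\rho$ more. A session of the current phase with $u\ge Z_\ell$ therefore has communication cost

$$O\big(\Lambda^4\rho\sqrt{Mr/\epsilon_\ell}\big)=O(\Lambda^2a_\ell\epsilon_\ell u).$$

Here we used $rB_0\le\sqrt{Mr}$, $\rho\le2C_2\Lambda u/Z_\ell$ and $\sqrt{Mr/\epsilon_\ell}\le r\epsilon_\ell z_{\rm dec}(\epsilon_\ell)$. A phase has at most one such session per epoch, so these costs form a geometric sum over $u\le\min\{u_\ell,T\}$.

**Total.** Phase $\ell$ costs at most $C\Lambda^6r\epsilon_\ell\min\{T,\tau(z_{\rm dec}(\epsilon_\ell))\}$. Each $\epsilon_\ell$ that occurs is within a factor 8 of a point of $[\Delta,1/16]$. By (1), the phase costs at most $C\Lambda^6\Psi_{\rm dec}$, and there are at most $\Lambda$ phases.

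For the centralized version, take $B_\ell=1$, replace $z_{\rm dec}$ by $z_{\rm cen}$, and compute the updates without frames. The same argument applies. ∎

## C Proof of Theorem 3

For integer $D$ and $1\le z\le D$, we have $\tau(z)=\lceil(zD^\alpha)^{1/(1+\alpha)}\rceil\le D$. Theorem 1 gives $\mathcal R_{\rm cen}\ge c\,r\tau(1)$ and, for $D\ge\sqrt\kappa$, also $\mathcal R_{\rm dec}\ge c\,r\tau(\sqrt\kappa)$. It remains to find a centralized upper bound whose delay term has no factor $\log T$.

Let $\lambda=C\log K$ and $u_i=2^i\tau(\lambda)$. Epoch $i\ge0$ lasts $2u_i$ rounds. In its first

$$n_i=\lceil(i+1)\lambda/F(u_i)\rceil\le u_i$$

rounds, the coordinator plays independent uniform $M$-subsets. For the rest of the epoch she plays the set selected in the previous epoch, or any set if $i=0$. At the end, she selects the empirically best $M$ arms, using this epoch's exploratory pulls with delay at most $u_i$.

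Since $M/K\ge1/2$, each arm has a binomial number of samples with mean at least $(i+1)\lambda/2$. The gap is at least $1/16$, so for large $C$ the selection is wrong with probability at most $4^{-i}$. Each round costs at most $r$. Summing over the $O(\Lambda)$ epochs that begin before $T$,

$$\mathcal R_{\rm cen}\le r\Big(2u_0+\sum_{i\ge1}\big(n_i+2u_i4^{1-i}\big)\Big).$$

We have $1/F(u_i)\le1+2^{-\alpha i}/F(u_0)$ and $\lambda/F(u_0)\le u_0$. Hence

$$\mathcal R_{\rm cen}\le C_\alpha\,r\,\tau(\lambda)+Cr\Lambda^3,$$

where $C_\alpha$ depends only on $\alpha$. With $T=D^2$ and $K$ fixed, the last term is negligible as $D\to\infty$, while $\tau(\sqrt\kappa)/\tau(\lambda)\to(\sqrt\kappa/\lambda)^{1/(1+\alpha)}$. ∎
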